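\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\R}{\mathcal{R}}
\newcommand{\wh}{\widehat}

\title{A short proof of the limiting null distribution of HSIC-based tests for independence between two stationary multivariate time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Wang, Li and Zhu on the limiting null distributions of their residual-based Hilbert-Schmidt independence criterion (HSIC) tests. The setting is theirs: two stationary parametric models driven by i.i.d.\ innovations, each fitted to its own sample, with bounded smooth kernels and a fixed number of lags. Our regularity conditions are implied by theirs. The proof writes the statistic as the squared norm of a bilinear form and removes the estimation effect by two elementary inequalities, with no Taylor expansion of the statistic and no theory of $V$-statistics. The limits at different lags turn out to be i.i.d.\ weighted sums of chi-squared variables, free of the estimators. The proof also corrects the formula in the arXiv version of the theorem: its eigenvalues must be multiplied by six, and its estimation term must be taken to be zero.
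\end{abstract}

\noindent\textit{Keywords:} Estimation effect; Hilbert-Schmidt independence criterion; multivariate time series models; residuals; testing for independence.

\section{Introduction}

To decide whether two time series can be modeled apart, it is customary to fit a model to each and to look for dependence between the two sets of residuals. Haugh (1976) did so with cross-correlations, which can miss non-linear dependence. Wang, Li and Zhu (2021), hereafter WLZ, used instead the Hilbert-Schmidt independence criterion (HSIC) of Gretton et al.\ (2005). Their main result, Theorem 3.1, gives the limiting null distributions of the resulting tests. All our references to WLZ are to the arXiv version of April 2018; we have not compared it with the journal version.

For observed data, the null distribution of HSIC is well understood. In the i.i.d.\ case it is asymptotically a weighted sum of chi-squared variables, whose weights are products of marginal eigenvalues; see Sejdinovic et al.\ (2013) and Zhang et al.\ (2018). For dependent data, Ghoshal and Shao (2026) and Diz-Castro et al.\ (2026) work directly with Hilbert space embeddings, and the latter also allow local perturbations that have a first-order expansion. The difficulty in WLZ is that the data are residuals. Estimation can change the limit, as it does in the one-model problems of Sen and Sen (2014) and Li et al.\ (2026). The only proof of the WLZ theorem known to us is the original one, which is in the style of Sen and Sen (2014). It expands a $V$-statistic of order four to second order in the parameters, examines the degeneracy of five further $V$-statistics, and bounds a remainder with many parts.

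This paper shows that the expansion can be avoided. The statistic is the squared norm of a form that is bilinear in the two sequences of kernel features. Replacing innovations by residuals therefore adds just three terms. One is a product of two errors, and the Cauchy-Schwarz inequality disposes of it. Each of the other two pairs the error from one series with a centered i.i.d.\ sequence from the other, and under the null hypothesis its second moment tends to zero. What remains is a weighted sum of squares of scalar averages, to which the classical central limit theorem for finitely dependent sequences applies. We use the assumptions of WLZ or weaker ones. The constants in their limit need two corrections, which we state and justify in Section 3.4.

The ingredients have precedents. The splitting into one product term and two conditionally centered terms is the device of Shah and Peters (2020) for conditional independence testing. It was carried to Hilbert spaces by Lundborg et al.\ (2022) and applied to kernel features by Bergen et al.\ (2026). Mooij et al.\ (2016) used the Lipschitz continuity of HSIC in the data to prove consistency with regression residuals. The absence of an estimation effect is known for the statistics of Haugh (1976), and for the empirical process statistics of Duchesne et al.\ (2012) and Ghoudi et al.\ (2024). Our contribution is to show that these ideas give the whole WLZ theorem in a few steps.

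Section 2 recalls the test statistics. Section 3 states the conditions, three lemmas and the limit theorems, and compares our limit with that of WLZ. Section 4 concludes, and the Appendix contains all proofs.

In what follows, $\R$ is the real line, $C$ is a constant that may change from line to line, and $s\in\{1,2\}$ labels the series. The symbol $\|\cdot\|$ denotes a Euclidean or Hilbert space norm, and $\otimes$ is the Hilbert space tensor product, so that $\langle x\otimes y,x'\otimes y'\rangle=\langle x,x'\rangle\langle y,y'\rangle$. We write $\to_d$ and $\to_p$ for convergence in distribution and in probability as $n\to\infty$.

\section{The HSIC-based test statistics}

\subsection{Review of the Hilbert-Schmidt independence criterion}

Let $k$ and $l$ be symmetric positive semi-definite kernels on $\R^{d_1}$ and $\R^{d_2}$, with reproducing kernel Hilbert spaces $\mathcal H_1$ and $\mathcal H_2$. The feature maps $\phi(x)=k(x,\cdot)$ and $\psi(y)=l(y,\cdot)$ satisfy
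\[
\langle\phi(x),\phi(x')\rangle=k(x,x'),\qquad \langle\psi(y),\psi(y')\rangle=l(y,y').
\]
Our kernels will be bounded and continuous, so the features are bounded and the spaces are separable. The HSIC of a random pair $(U,V)$ is
\[
\Pi(U,V)=\big\|E[\{\phi(U)-E\phi(U)\}\otimes\{\psi(V)-E\psi(V)\}]\big\|^2 .
\]
Given $N$ pairs $(U_t,V_t)$, let $K$ and $L$ be their kernel matrices and let $H$ be the $N\times N$ centering matrix. The empirical HSIC is
\begin{equation}\label{hsic}
\frac1{N^2}\,\mathrm{trace}(KHLH)=\Big\|\frac1N\sum_t\{\phi(U_t)-\bar\phi\}\otimes\{\psi(V_t)-\bar\psi\}\Big\|^2,
\end{equation}
where bars denote sample means. The identity holds because $H^2=H$, and $HKH$ and $HLH$ are the Gram matrices of the centered features.

\subsection{Test statistics}

The two series follow the invertible models
\[
Y_{st}=f_s(I_{st-1},\theta_{s0},\eta_{st}),\qquad \eta_{st}=g_s(Y_{st},I_{st-1},\theta_{s0}),\qquad t\in\mathbb Z .
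\]
Here $I_{st}=(Y_{st},Y_{st-1},\ldots)$, the innovations $\eta_{st}\in\R^{d_s}$ are i.i.d.\ with $\eta_{st}$ independent of $I_{st-1}$, and $\theta_{s0}$ is interior to a compact set $\Theta_s\subset\R^{p_s}$. From $Y_{s1},\ldots,Y_{sn}$ one computes an estimator $\wh\theta_{sn}$ and the residuals
\[
\wh\eta_{st}=g_s(Y_{st},\wh I_{st-1},\wh\theta_{sn}),
\]
where $\wh I_{st}$ is the observed past, completed by initial values. The null hypothesis is
\[
H_0:\ \mbox{the sequences $\{\eta_{1t}\}$ and $\{\eta_{2t}\}$ are independent.}
\]
As in WLZ, each series is generated by its own innovations, and each model is fitted to its own sample; see their Sections 2.2 and 4 and the proof of their Lemma 3.2. Thus $\{\wh\eta_{st}\}$ is a function of $\{\eta_{st}\}$. In particular, under $H_0$,
\begin{equation}\label{indep}
\{(\eta_{1t},\wh\eta_{1t})\}_{t=1}^n\ \mbox{ and }\ \{(\eta_{2t},\wh\eta_{2t})\}_{t=1}^n\ \mbox{ are independent.}
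\end{equation}

For a fixed integer $m$, put $T_m=\{t:1\le t\le n,\ 1\le t+m\le n\}$ and $N=n-|m|$. Let $S_n(m)$ be the empirical HSIC of the pairs $(\wh\eta_{1t},\wh\eta_{2t+m})$, $t\in T_m$. For $m,M\ge0$, the single and joint statistics of WLZ are
\[
S_{1n}(m)=S_n(m),\qquad S_{2n}(m)=S_n(-m),\qquad J_{sn}(M)=\sum_{m=0}^MS_{sn}(m).
\]

\section{Asymptotic theory}

\subsection{Technical conditions}

Write $g_{st}(\theta)=g_s(Y_{st},I_{st-1},\theta)$ and $\wh g_{st}(\theta)=g_s(Y_{st},\wh I_{st-1},\theta)$. Suprema in $\theta$ are over $\Theta_s$.

\begin{ass}\label{a1}
Each series $\{Y_{st}\}$ is strictly stationary.
\end{ass}

\begin{ass}\label{a2}
The map $g_{st}$ is continuously differentiable, and $D_{st}:=\sup_\theta\|\partial_\theta g_{st}(\theta)\|$ has $ED_{st}^2<\infty$.
\end{ass}

\begin{ass}\label{a3}
$\sqrt n(\wh\theta_{sn}-\theta_{s0})=O_p(1)$.
\end{ass}

\begin{ass}\label{a4}
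The truncation errors $r_{st}:=\sup_\theta\|\wh g_{st}(\theta)-g_{st}(\theta)\|$ satisfy $\sum_{t=1}^nr_{st}^3=O_p(1)$.
\end{ass}

\begin{ass}\label{a5}
The kernels $k$ and $l$ are bounded and twice continuously differentiable, and the mixed derivatives $k_{xy}=\partial_x\partial_yk$ and $l_{xy}=\partial_x\partial_yl$ are bounded.
\end{ass}

Each condition follows from the assumption with the same number in WLZ, and only part (i) of their Assumption 3.2 is involved. For Assumption \ref{a3}, note that they require
\[
\sqrt n(\wh\theta_{sn}-\theta_{s0})=n^{-1/2}\sum_t\pi_{st}+o_p(1),
\]
where $\pi_{st}$ is a stationary square integrable martingale difference built from the $s$th series. The leading term has constant variance and so is $O_p(1)$. We do not need this representation, the second and third derivatives of $g_{st}$, or Lipschitz continuity of the second derivatives of the kernels.

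\subsection{Some lemmas}

Define the centered features of the innovations and the errors in the features by
\begin{align*}
a_t&=\phi(\eta_{1t})-E\phi(\eta_{1t}), & u_t&=\phi(\wh\eta_{1t})-\phi(\eta_{1t}),\\
b_t&=\psi(\eta_{2t})-E\psi(\eta_{2t}), & v_t&=\psi(\wh\eta_{2t})-\psi(\eta_{2t}).
\end{align*}
All four are uniformly bounded. For a sequence $x=(x_t)_{t=1}^n$ in a Hilbert space, put $|x|^2=\sum_{t=1}^n\|x_t\|^2$. The first lemma contains all that we need about the fitted models beyond (\ref{indep}).

\begin{lem}\label{l1}
Under Assumptions \ref{a1}--\ref{a5}, $|u|^2+|v|^2=O_p(n^{1/3})$.
\end{lem}

The second lemma removes the estimation effect. Let
\[
G_{nm}=\frac1{\sqrt N}\sum_{t\in T_m}a_t\otimes b_{t+m}.
\]

\begin{lem}\label{l2}
Under Assumptions \ref{a1}--\ref{a5} and $H_0$, $\{NS_n(m)\}^{1/2}=\|G_{nm}\|+o_p(1)$ for each fixed $m$.
\end{lem}

The third lemma concerns the innovations only. Let $\alpha_i$ and $\beta_j$ be the positive eigenvalues, with multiplicity, of the covariance operators of $a_0$ and $b_0$. Then $\sum_i\alpha_i=E\|a_0\|^2$ and $\sum_j\beta_j=E\|b_0\|^2$ are finite. With i.i.d.\ $N(0,1)$ variables $\mathcal Z_{ijm}$, set
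\begin{equation}\label{chi}
\chi_m=\sum_{i,j}\alpha_i\beta_j\mathcal Z_{ijm}^2,\qquad m\in\mathbb Z .
\end{equation}

\begin{lem}\label{l3}
Under Assumption \ref{a5} and $H_0$, $(\|G_{nm}\|^2)_{|m|\le M}\to_d(\chi_m)_{|m|\le M}$ for each fixed $M$.
\end{lem}

\subsection{Asymptotics of test statistics}

Lemmas \ref{l2} and \ref{l3} give the main theorem.

\begin{thm}\label{t1}
Let Assumptions \ref{a1}--\ref{a5} and $H_0$ hold, and fix $M\ge0$. Then
\[
\big(nS_n(m)\big)_{|m|\le M}\to_d(\chi_m)_{|m|\le M},
\]
where the $\chi_m$ are the i.i.d.\ variables in (\ref{chi}). In particular, for $s=1,2$,
\[
(i)\ \ nS_{sn}(m)\to_d\chi_m\ \mbox{ for }0\le m\le M;\qquad (ii)\ \ nJ_{sn}(M)\to_d\sum_{m=0}^M\chi_m .
\]
\end{thm}

The same decomposition shows that the tests are consistent whenever the population HSIC is positive at a tested lag.

\begin{thm}\label{t2}
Let Assumptions \ref{a1}--\ref{a5} hold, and let $\{(\eta_{1t},\eta_{2t})\}$ be jointly strictly stationary and ergodic. Then $S_n(m)\to_p\Pi(\eta_{10},\eta_{2m})$ for each fixed $m$. If this limit is positive for some $m\ge0$, then $nS_{1n}(m)$ and $nJ_{1n}(M)$, $M\ge m$, tend to infinity in probability.
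\end{thm}

\subsection{Comparison with the formula of Wang, Li and Zhu}

This subsection plays no part in the proof of Theorem \ref{t1}. It translates (\ref{chi}) into the notation of WLZ, who print the limit as
\begin{equation}\label{wlz}
\sum_j\lambda_{jm}\mathcal Z_{jm}^2+\mathcal W_1^T\Lambda_m^{(23)}\mathcal W_2 .
\end{equation}
To define these quantities, take symmetric arrays $\kappa_{ij}$ and $\ell_{ij}$ indexed by four observations, and put
\begin{equation}\label{h}
h[\kappa,\ell]=\frac1{24}\sum_{(i,j,q,r)}\kappa_{ij}(\ell_{ij}+\ell_{qr}-2\ell_{iq}),
\end{equation}
where the sum is over the permutations of $(1,2,3,4)$.

First, let $h_{2m}^{(0)}$ be $h[k,l]$ with its last two arguments integrated against the law of $(\eta_{1t},\eta_{2t+m})$. The $\lambda_{jm}$ are the non-zero eigenvalues of $h_{2m}^{(0)}$. Second, $\Lambda_m^{(23)}=Eh[\bar k,\bar l^{\,T}]$, where
\[
\bar k_{ij}=\partial_\theta k\big(g_{1i}(\theta),g_{1j}(\theta)\big)\big|_{\theta=\theta_{10}},\qquad
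\bar l_{ij}=\partial_\theta l\big(g_{2i+m}(\theta),g_{2j+m}(\theta)\big)\big|_{\theta=\theta_{20}} .
\]
Finally, the $\mathcal Z_{jm}$ and $\mathcal W_s$ are centered and jointly normal. They have the same covariances as the $\pi_{st}$ and the eigenfunctions of $h_{2m}^{(0)}$ evaluated at $(\eta_{1t},\eta_{2t+m})$.

In the proof of WLZ, $\Lambda_m^{(23)}$ enters as the law of large numbers limit of a $V$-statistic. This calls for the expectation at four \emph{independent copies} of the observation, although their definition displays four consecutive observations.

\begin{prop}\label{p1}
Let $H_0$ and the assumptions of Theorem 3.1 of WLZ hold.
\begin{itemize}
\item[(i)] The numbers $6\lambda_{jm}$ are the products $\alpha_i\beta_j$, with multiplicity.
\item[(ii)] Evaluated at independent copies, $\Lambda_m^{(23)}=0$.
\item[(iii)] The vectors $\mathcal W_1$, $\mathcal W_2$ and the variables $\mathcal Z_{jm}$, over all $j$ and $m$, are mutually independent.
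\end{itemize}
With $\Lambda_m^{(23)}$ as in (ii), it follows that jointly in $m=0,\ldots,M$,
\[
\chi_m\overset{d}{=}6\sum_j\lambda_{jm}\mathcal Z_{jm}^2+\mathcal W_1^T\Lambda_m^{(23)}\mathcal W_2 .
\]
\end{prop}

Thus Theorem \ref{t1} is the theorem of WLZ, once $\Lambda_m^{(23)}$ is read as in (ii) and the factor $6=\binom42$ is restored. That factor is lost in their passage from a $V$-statistic of order four to one of order two.

Both adjustments are forced. By (iii), the second term of (\ref{wlz}) has mean zero and is independent of the first, whatever matrix is used in it. Comparing means with (\ref{chi}) shows that the factor 6 is needed unless $\chi_m=0$. Comparing variances then shows that the second term must vanish almost surely. With consecutive observations it need not vanish, as an AR(1) example at the end of the Appendix shows. The bootstrap algorithm of WLZ does not evaluate (\ref{wlz}), so these corrections leave their testing procedure unchanged.

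\section{Concluding remarks}

We have derived the limiting null distributions of the WLZ statistics from bilinearity, two inequalities and a scalar central limit theorem. The proof of Lemma \ref{l2} uses Lemma \ref{l1} only through the weaker bound $|u|^2+|v|^2=o_p(n^{1/2})$. Hence, for i.i.d.\ innovations and under Assumption \ref{a5}, Theorem \ref{t1} holds for any residuals, parametric or not, that satisfy (\ref{indep}) and $\sum_t\|\wh\eta_{st}-\eta_{st}\|^2=o_p(n^{1/2})$. We have not treated the validity of the residual bootstrap, which is a separate theorem in WLZ, nor a number of lags that grows with $n$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix: Proofs}

The proof of Theorem \ref{t1} uses two textbook results.
\begin{itemize}
\item[(F1)] If $\{X_t\}$ is real, strictly stationary and $q$-dependent, with mean zero, finite variance and $\sigma^2=\sum_{|h|\le q}EX_0X_h>0$, then $n^{-1/2}\sum_{t=1}^nX_t\to_dN(0,\sigma^2)$ (Hoeffding and Robbins, 1948; Brockwell and Davis, 1991, Theorem 6.4.2).
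\item[(F2)] Suppose that random vectors satisfy $X_{nK}\to_dX_{(K)}$ for each $K$, that $X_{(K)}\to_dX$ as $K\to\infty$, and that $\sup_nE\|X_n-X_{nK}\|\to0$ as $K\to\infty$. Then $X_n\to_dX$ (Billingsley, 1999, Theorem 3.2, with Markov's inequality).
\end{itemize}

\medskip\noindent\textsc{Proof of Lemma \ref{l1}.}
With $\Delta=x-y$, Assumption \ref{a5} gives
\begin{align*}
\|\phi(x)-\phi(y)\|^2&=k(x,x)-k(x,y)-k(y,x)+k(y,y)\\
&=\int_0^1\!\!\int_0^1\Delta^Tk_{xy}(y+\sigma\Delta,y+\tau\Delta)\Delta\,d\sigma\,d\tau\le C\|x-y\|^2,
\end{align*}
and likewise for $\psi$. So it suffices to bound $\sum_t\|\wh\eta_{st}-\eta_{st}\|^2$. With probability tending to one, $\wh\theta_{sn}$ lies in a ball around $\theta_{s0}$ contained in $\Theta_s$. On this event, $\|\wh\eta_{st}-\eta_{st}\|\le D_{st}\|\wh\theta_{sn}-\theta_{s0}\|+r_{st}$ for all $t$. By H\"older's inequality and Assumptions \ref{a1}--\ref{a4},
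\[
\sum_{t=1}^n\|\wh\eta_{st}-\eta_{st}\|^2\le2\|\wh\theta_{sn}-\theta_{s0}\|^2\sum_{t=1}^nD_{st}^2+2n^{1/3}\Big(\sum_{t=1}^nr_{st}^3\Big)^{2/3}=O_p(1)+O_p(n^{1/3}).\tag*{$\square$}
\]

\medskip\noindent\textsc{Proof of Lemma \ref{l2}.}
For sequences $x$ in $\mathcal H_1$ and $y$ in $\mathcal H_2$, define
\[
\Gamma(x,y)=\frac1{\sqrt N}\sum_{t\in T_m}(x_t-\bar x)\otimes(y_{t+m}-\bar y),
\]
where $\bar x$ and $\bar y$ are the means of $x_t$ and $y_{t+m}$ over $t\in T_m$. This form is bilinear and is unchanged when a constant is added to either sequence. By (\ref{hsic}),
\begin{equation}\label{split}
\{NS_n(m)\}^{1/2}=\|\Gamma(a+u,b+v)\|=\|\Gamma(a,b)+\Gamma(u,v)+\Gamma(u,b)+\Gamma(a,v)\| .
\end{equation}
We take the four terms in turn.

First, $\Gamma(a,b)=G_{nm}-\sqrt N\,\bar a\otimes\bar b$. Since $\bar a$ and $\bar b$ are means of $N$ bounded, centered i.i.d.\ elements, each is $O_p(N^{-1/2})$. Hence $\Gamma(a,b)=G_{nm}+o_p(1)$.

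Second, centering does not increase a sum of squared norms, so the Cauchy-Schwarz inequality gives
\begin{equation}\label{cs}
\|\Gamma(x,y)\|\le N^{-1/2}|x|\,|y| .
\end{equation}
By Lemma \ref{l1}, $\Gamma(u,v)=O_p(n^{-1/6})$.

Third, $\Gamma(u,b)=N^{-1/2}\sum_{t\in T_m}(u_t-\bar u)\otimes b_{t+m}$, because the $u_t-\bar u$ sum to zero. By (\ref{indep}), $u$ is independent of $b$. Also $E\langle b_t,b_{t'}\rangle=0$ for $t\ne t'$. Therefore
\[
E\|\Gamma(u,b)\|^2=\frac1N\sum_{t,t'\in T_m}E\langle u_t-\bar u,u_{t'}-\bar u\rangle\,E\langle b_{t+m},b_{t'+m}\rangle\le E\|b_0\|^2\cdot E\Big(\frac{|u|^2}N\Big).
\]
The right side tends to zero, since $|u|^2/N$ is bounded and is $o_p(1)$ by Lemma \ref{l1}. Thus $\Gamma(u,b)=o_p(1)$. Exchanging the two series gives $\Gamma(a,v)=o_p(1)$, and the lemma follows from (\ref{split}). \hfill$\square$

\medskip\noindent\textsc{Proof of Lemma \ref{l3}.}
Let $e_i$ and $e'_j$ be orthonormal eigenvectors belonging to $\alpha_i$ and $\beta_j$, and put
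\[
A_{it}=\alpha_i^{-1/2}\langle a_t,e_i\rangle,\qquad B_{jt}=\beta_j^{-1/2}\langle b_t,e'_j\rangle .
\]
Almost surely, $a_t=\sum_i\alpha_i^{1/2}A_{it}e_i$ and $b_t=\sum_j\beta_j^{1/2}B_{jt}e'_j$. By Parseval's identity,
\[
\|G_{nm}\|^2=\sum_{i,j}\alpha_i\beta_jZ_{nijm}^2,\qquad Z_{nijm}=\frac1{\sqrt N}\sum_{t\in T_m}A_{it}B_{jt+m}.
\]
The families $\{A_{it}\}_{i,t}$ and $\{B_{jt}\}_{j,t}$ are each centered and orthonormal in $L^2$, and they are independent under $H_0$. So the products $A_{it}B_{jt+m}$ are centered and orthonormal as $(i,j,t,m)$ varies. In particular, $EZ_{nijm}^2=1$.

Fix $K$. The vectors $\xi_t=(A_{it}B_{jt+m})_{i,j\le K,\,|m|\le M}$ are bounded, stationary and $2M$-dependent. They are serially uncorrelated, with identity covariance matrix. By (F1) and the Cram\'er-Wold device, $n^{-1/2}\sum_{t=1}^n\xi_t$ converges to a standard normal vector. The vector $(Z_{nijm})_{i,j\le K,\,|m|\le M}$ differs from it by $O(n^{-1/2})$, so
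\[
\Big(\sum_{i,j\le K}\alpha_i\beta_jZ_{nijm}^2\Big)_{|m|\le M}\to_d\Big(\sum_{i,j\le K}\alpha_i\beta_j\mathcal Z_{ijm}^2\Big)_{|m|\le M}.
\]
On either side, and for every $n>M$, the omitted terms in each coordinate are non-negative with total mean $\sum_{\max(i,j)>K}\alpha_i\beta_j$. This tends to zero as $K\to\infty$, and (F2) gives the result. \hfill$\square$

\medskip\noindent\textsc{Proof of Theorem \ref{t1}.}
Combine Lemmas \ref{l2} and \ref{l3} with $n/N\to1$ and the continuous mapping theorem. For $s=2$, note that $(\chi_{-m})_{m\ge0}$ has the same law as $(\chi_m)_{m\ge0}$. \hfill$\square$

\medskip\noindent\textsc{Proof of Theorem \ref{t2}.}
Lemma \ref{l1}, (\ref{split}) and (\ref{cs}) do not use $H_0$. As $|a|+|b|=O(n^{1/2})$ and $|u|+|v|=o_p(n^{1/2})$, they give
\[
S_n(m)^{1/2}=\Big\|\frac1N\sum_{t\in T_m}a_t\otimes b_{t+m}-\bar a\otimes\bar b\Big\|+o_p(1).
\]
By the mean ergodic theorem for square integrable Hilbert space valued variables, the right side converges in probability to $\|E(a_0\otimes b_m)\|=\Pi(\eta_{10},\eta_{2m})^{1/2}$. The last assertion follows because every $S_n(m)$ is non-negative. \hfill$\square$

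\medskip\noindent\textsc{Proof of Proposition \ref{p1}.}
We use a standard rewriting of (\ref{h}):
\begin{equation}\label{dd}
h[\kappa,\ell]=\frac1{96}\sum_{(i,j,q,r)}(\kappa_{ij}-\kappa_{ir}-\kappa_{qj}+\kappa_{qr})(\ell_{ij}-\ell_{ir}-\ell_{qj}+\ell_{qr}).
\end{equation}
Indeed, of the sixteen products, four have equal index pairs, four have disjoint pairs, and eight have pairs that share one index and carry a minus sign.

(i) Let $\tilde k(x,x')=\langle\phi(x)-E\phi(\eta_{10}),\phi(x')-E\phi(\eta_{10})\rangle$, and define $\tilde l$ similarly. The double differences in (\ref{dd}) are unchanged by this centering, so $h[k,l]=h[\tilde k,\tilde l]$. Now integrate (\ref{h}) over observations 3 and 4, whose four components are independent under $H_0$. Every product involving index 3 or 4 has mean zero. Only $\tilde k_{12}\tilde l_{12}$ survives, and it arises from four permutations. Hence
\[
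h_{2m}^{(0)}\big((x,y),(x',y')\big)=\tfrac16\,\tilde k(x,x')\,\tilde l(y,y').
\]
View $A_{it}=A_i(\eta_{1t})$ and $B_{jt}=B_j(\eta_{2t})$ as functions of the innovations. Then $\tilde k(x,x')=\sum_i\alpha_iA_i(x)A_i(x')$ and $\tilde l(y,y')=\sum_j\beta_jB_j(y)B_j(y')$ in $L^2$. So the non-zero eigenvalues of $h_{2m}^{(0)}$ are $\alpha_i\beta_j/6$, with orthonormal eigenfunctions $A_i(x)B_j(y)$.

(ii) Take $\kappa=\bar k$ and $\ell=\bar l^{\,T}$ in (\ref{dd}). Under $H_0$ the two factors in each summand are independent. At independent copies, each factor is integrable and has mean zero, since its four terms have the same mean.

(iii) The products $A_{it}B_{jt+m}$ are orthonormal over $(i,j,m)$. Since $\pi_{st}$ is a centered function of the $s$th series, we have $E\pi_{1t}\pi_{2t}^T=0$ and $E(A_{it}B_{jt+m}\pi_{1t})=E(A_{it}\pi_{1t})EB_{jt+m}=0$, and likewise for $\pi_{2t}$. Uncorrelated jointly normal variables are independent. \hfill$\square$

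\medskip\noindent\textsc{An example for Section 3.4.}
Take two independent scalar models $Y_{st}=\theta_sY_{st-1}+\eta_{st}$ with true value $\theta_{s0}=0$ and $N(0,1)$ innovations, fitted by least squares. Let $k(x,y)=l(x,y)=e^{-(x-y)^2/2}$. Here $\partial_\theta g_{st}=-\eta_{st-1}$. Along the series, therefore, $E\bar k_{ij}=E\bar l_{ij}=-c$ if $|i-j|=1$, and both means are zero if $|i-j|\ge2$, where
\[
c=E\big[\eta_{11}\,\partial_xk(\eta_{12},\eta_{11})\big]=\tfrac12E\big[(\eta_{12}-\eta_{11})^2k(\eta_{12},\eta_{11})\big]=3^{-3/2}.
\]
At four consecutive times, the three products in (\ref{h}) have non-zero mean for 12, 8 and 4 permutations, respectively. This gives $Eh[\bar k,\bar l]=c^2(12+8-2\cdot4)/24=1/54$, while $\mathcal W_1$ and $\mathcal W_2$ are independent $N(0,1)$ variables. So with consecutive observations the second term of (\ref{wlz}) is not zero.

\begin{thebibliography}{99}
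\bibitem{} Bergen, L., Sejdinovic, D. and Didelez, V. (2026). The generalised kernel covariance measure. arXiv:2604.03721.
\bibitem{} Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley, New York.
\bibitem{} Brockwell, P. J. and Davis, R. A. (1991). \emph{Time Series: Theory and Methods}, 2nd ed. Springer, New York.
\bibitem{} Diz-Castro, D., Febrero-Bande, M. and Gonz\'alez-Manteiga, W. (2026). Kernel-based independence and mean independence tests for weakly dependent data. arXiv:2604.28104.
\bibitem{} Duchesne, P., Ghoudi, K. and R\'emillard, B. (2012). On testing for independence between the innovations of several time series. \emph{Canad. J. Statist.} \textbf{40}, 447--479.
\bibitem{} Ghoshal, D. and Shao, X. (2026). Resampling-free inference for time series via RKHS embedding. arXiv:2601.13468.
\bibitem{} Ghoudi, K., Nasri, B. R. and R\'emillard, B. N. (2024). On testing for independence between generalized error models of several time series. arXiv:2410.24003.
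\bibitem{} Gretton, A., Bousquet, O., Smola, A. and Sch\"olkopf, B. (2005). Measuring statistical dependence with Hilbert-Schmidt norms. In \emph{Algorithmic Learning Theory}, 63--77. Springer, Berlin.
\bibitem{} Haugh, L. D. (1976). Checking the independence of two covariance-stationary time series: a univariate residual cross-correlation approach. \emph{J. Amer. Statist. Assoc.} \textbf{71}, 378--385.
\bibitem{} Hoeffding, W. and Robbins, H. (1948). The central limit theorem for dependent random variables. \emph{Duke Math. J.} \textbf{15}, 773--780.
\bibitem{} Li, M., Xu, Y. and Zhou, Z. (2026). Testing for serial independence via auto Hilbert-Schmidt independence criterion. arXiv:2605.22025.
\bibitem{} Lundborg, A. R., Shah, R. D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. \emph{J. R. Stat. Soc. Ser. B} \textbf{84}, 1821--1850.
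\bibitem{} Mooij, J. M., Peters, J., Janzing, D., Zscheischler, J. and Sch\"olkopf, B. (2016). Distinguishing cause from effect using observational data: methods and benchmarks. \emph{J. Mach. Learn. Res.} \textbf{17}(32), 1--102.
\bibitem{} Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Ann. Statist.} \textbf{41}, 2263--2291.
\bibitem{} Sen, A. and Sen, B. (2014). Testing independence and goodness-of-fit in linear models. \emph{Biometrika} \textbf{101}, 927--942.
\bibitem{} Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} \textbf{48}, 1514--1538.
\bibitem{} Wang, G., Li, W. K. and Zhu, K. (2021). New HSIC-based tests for independence between two stationary multivariate time series. \emph{Statist. Sinica} \textbf{31}, 269--300. Version cited: arXiv:1804.09866 (April 2018).
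\bibitem{} Zhang, Q., Filippi, S., Gretton, A. and Sejdinovic, D. (2018). Large-scale kernel methods for independence testing. \emph{Stat. Comput.} \textbf{28}, 113--130.
\end{thebibliography}

\end{document}
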